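# A SHORT PROOF OF THE SOLVABILITY THEOREM FOR THE IMBEDDING PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract** Aisagaliev and Kabidoldanova reduce a controlled boundary value problem with state constraints to the minimization of a squared residual. Their main theorem assumes a positive definite controllability Gramian and a convex integrand. It states that gradient projection on a sufficiently large bounded set converges weakly to a minimizer, that the values converge at the rate $O(1/k)$, and that the minimum is zero exactly when the problem is solvable. We give a short self-contained proof. The convexity hypothesis forces the dynamics and the constraint function to be affine, after which all the convergence assertions follow from one quadratic inequality. The proof also covers the system extended by the cost variable. For that system an optimality claim of the original paper is false, and we give a counterexample and a corrected statement.

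**Keywords:** imbedding principle, admissible control, convex graph, minimizing sequence.

**2010 MSC:** 49J15, 65K10.

## 1. INTRODUCTION

The imbedding principle treats the Lagrange problem without multipliers. The trajectories of a linear system with prescribed end points are parametrized by a free function, and the remaining constraints are collected into a residual to be minimized. The method is applied to boundary value problems in [2], [3], and to the Lagrange problem in [1], the opening article of ROMAI J. 14, no. 1.

The main theorem of [1] is Theorem 4.2, which gives a solvability criterion and constructs an admissible control. Theorem 6.3 of [1] is its counterpart for the system with the cost adjoined. The proof in [1] uses two quoted theorems on Fredholm equations, a description of all steering controls, a differentiability theorem with an adjoint system and seven remainder terms, and a convexity lemma. For details it refers to a monograph. It also infers weak convergence from weak compactness, which gives only a convergent subsequence. The shortest complete route previously available, as far as we know, keeps these preliminaries and adds the general convergence theory of gradient projection for smooth convex functionals [4], [5, Section 8].

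Our purpose is to prove the whole theorem without either part of this machinery. The simplification comes from one observation: the zero set of the integrand is, in suitable coordinates, the graph of the data, and a map with a convex graph is affine. Under the hypotheses of [1] the functional is therefore *quadratic*. Its differentiability and convexity are immediate, and convergence follows by completing a square. We know of no earlier use of this observation for the imbedding principle.

The other ideas are classical. The Gramian formula goes back to Kalman [6]. For a quadratic functional, gradient projection is the projected Landweber method, whose weak convergence is known [7], [5, Proposition 8.10]. The telescoping argument for the rate is standard, see [8], and the uniqueness argument for the weak limit is Opial's [9]. None of these results is assumed below. We use only variation of constants and elementary Hilbert space facts.

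## 2. STATEMENT OF THE PROBLEM

On $I=[t_0,t_1]$ consider

$$J=\int_{t_0}^{t_1}F_0(x(t),u(t),x_0,x_1,t)\,dt\to\inf, \tag{1}$$

$$\dot x=A(t)x+B(t)f(x,u,x_0,x_1,t), \tag{2}$$

$$x(t_0)=x_0\in S_0,\qquad x(t_1)=x_1\in S_1, \tag{3}$$

$$\omega(t)\le F(x(t),t)\le\varphi(t),\quad t\in I, \tag{4}$$

$$u\in L_2(I,\mathbb R^m). \tag{5}$$

The matrices $A$, $B$ are piecewise continuous, of sizes $n\times n$ and $n\times r$. The maps $F_0$, $f$, $F$ are continuous, with values in $\mathbb R$, $\mathbb R^r$, $\mathbb R^s$. The bounds $\omega\le\varphi$ are continuous, and $S_0,S_1\subset\mathbb R^n$ are nonempty, convex and compact. We let $f$ depend on the end points for the sake of Section 5. The Lipschitz and growth conditions imposed on $f$ in [1] need not be assumed.

**Definition 2.1.** *A solution of (2)–(5) is a pair $(x,u)$, with $x$ absolutely continuous, that satisfies (2) almost everywhere and (3)–(5). The triple $(u,x_0,x_1)$ is then an admissible control. It is optimal if it minimizes (1).*

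The three questions of [1] are as follows.

**Problem 1.** Decide whether (2)–(5) has a solution.

**Problem 2.** Construct an admissible control.

**Problem 3.** Construct an optimal control.

## 3. THE IMBEDDING PRINCIPLE

Let $\Phi(t,\tau)$ be the transition matrix of $\dot x=A(t)x$. A star as a superscript denotes the transpose or adjoint. Put

$$T(t_0,t)=\int_{t_0}^{t}\Phi(t_0,\tau)B(\tau)B^*(\tau)\Phi^*(t_0,\tau)\,d\tau,$$

and suppose that $T=T(t_0,t_1)$ is positive definite. For

$$\theta=(u,p,v,x_0,x_1)\in H=L_2(I,\mathbb R^m)\times L_2(I,\mathbb R^s)\times L_2(I,\mathbb R^r)\times\mathbb R^n\times\mathbb R^n$$

let $z$ solve $\dot z=Az+Bv$, $z(t_0)=0$, and set

$$\begin{aligned}
c&=T^{-1}\big[\Phi(t_0,t_1)(x_1-z(t_1))-x_0\big],\\
w&=v+B^*(t)\Phi^*(t_0,t)c,\\
y&=z+\Phi(t,t_0)\big[x_0+T(t_0,t)c\big].
\end{aligned} \tag{6}$$

These are formulas (16) and (19) of [1] with their terms collected. The residual and the functional are

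$$\rho(\theta)=\big(w-f(y,u,x_0,x_1,\cdot),\ p-F(y,\cdot)\big),\qquad I_1(\theta)=\int_{t_0}^{t_1}|\rho(\theta)(t)|^2dt. \tag{7}$$

As in [1], the integrand is regarded, through (6), as a function $F_1(q,t)$ of the independent variables

$$q=(z,z(t_1),u,p,v,x_0,x_1)\in\mathbb R^N,\qquad N=4n+m+s+r.$$

For $\beta>0$ the functional is minimized over the nonempty bounded closed convex set

$$X_1=\{\theta\in H:\ \|u\|\le\beta,\ \|v\|\le\beta,\ \omega\le p\le\varphi\text{ a.e.},\ x_0\in S_0,\ x_1\in S_1\}.$$

**Lemma 3.1.** *Let $T$ be positive definite.*

*1) If $\theta\in X_1$ and $I_1(\theta)=0$, then $(y,u)$ solves (2)–(5).*

*2) If $(x,u)$ solves (2)–(5) and $v=f(x,u,x_0,x_1,\cdot)$ lies in $L_2$, then $I_1$ has a zero in $X_1$ for every $\beta\ge\max(\|u\|,\|v\|)$.*

*Proof.* 1) Differentiating (6) gives $\dot y=Ay+Bw$, and evaluating it gives $y(t_0)=x_0$, $y(t_1)=x_1$. So $\rho(\theta)=0$ yields (2) and (4) almost everywhere. By continuity (4) holds everywhere.

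2) Take $\theta=(u,F(x,\cdot),v,x_0,x_1)\in X_1$. Variation of constants gives $x=z+\Phi(\cdot,t_0)x_0$. At $t=t_1$ this says that $c=0$. Hence $w=v$, $y=x$ and $\rho(\theta)=0$. ∎

## 4. EXISTENCE OF A SOLUTION

**Lemma 4.1.** *Let $T$ be positive definite and let $F_1(\cdot,t)$ be convex on $\mathbb R^N$ for each $t$. Then $g=(f,F)$ is affine in $\xi=(x,u,x_0,x_1)$, with coefficients continuous in $t$. Consequently $\rho(\theta)=L\theta+\rho(0)$, where $L:H\to L_2(I,\mathbb R^{r+s})$ is bounded and linear and $\rho(0)\in L_2$.*

*Proof.* Fix $t$. The zero set of the nonnegative convex function $F_1(\cdot,t)$ is convex. The linear map $q\mapsto(y,u,x_0,x_1,w,p)$ is onto, since in (6) the variables $z$ and $v$ can be chosen to give any $y$ and $w$. By (7) it maps this zero set onto the graph of $g(\cdot,t)$. The graph is thus convex, which means that

$$g(\lambda\xi+(1-\lambda)\xi',t)=\lambda g(\xi,t)+(1-\lambda)g(\xi',t),\qquad 0\le\lambda\le1.$$

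So $g(\cdot,t)$ is affine. Its coefficients $g(0,t)$ and $g(e_i,t)-g(0,t)$, with $e_i$ the basis vectors, are continuous and hence bounded on $I$. The last claim follows because $y,w\in L_2$ are bounded linear functions of $\theta$. ∎

Under these hypotheses

$$I_1(\theta+d)=I_1(\theta)+2\langle\rho(\theta),Ld\rangle+\|Ld\|^2. \tag{8}$$

Thus the gradient is $I_1'(\theta)=2L^*\rho(\theta)$, which is Lipschitz. Let $K>0$ be any Lipschitz constant for it on $X_1$. Fix $\varepsilon_0,\varepsilon>0$ and $\theta_0\in X_1$, and define

$$\theta_{k+1}=P_{X_1}\big[\theta_k-\alpha_kI_1'(\theta_k)\big],\qquad \varepsilon_0\le\alpha_k\le\frac2{K+2\varepsilon}. \tag{9}$$

The projection $P_{X_1}$ acts componentwise, so (9) is the iteration (36) of [1].

The next theorem is Theorem 4.2 of [1], with an explicit constant in the rate. The smoothness assumptions on $F_1$ made there are not needed.

**Theorem 4.1.** *Let $T$ be positive definite, let $F_1(\cdot,t)$ be convex on $\mathbb R^N$ for each $t$, and let $\{\theta_k\}$ be given by (9). Then:*

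*1) $I_1$ attains its infimum $I_{1*}$ on $X_1$;*

*2) $I_1(\theta_k)\to I_{1*}$;*

*3) the whole sequence $\{\theta_k\}$ converges weakly to a minimizer $\theta_*\in X_1$;*

*4) for all sufficiently large $\beta$, problem (2)–(5) is solvable if and only if $I_{1*}=0$, and in that case $\theta_*$ gives an admissible control;*

*5) for every $k\ge1$,*

$$0\le I_1(\theta_k)-I_{1*}\le\frac{\|\theta_0-\theta_*\|^2}{2\varepsilon\varepsilon_0^2\,k}.$$

*Proof.* The set $X_1$ is weakly sequentially compact, and $I_1(\theta)=\|L\theta+\rho(0)\|^2$ is weakly lower semicontinuous. This gives 1). Assertion 4) will then follow from 3) and Lemma 3.1, whose condition $v\in L_2$ holds by Lemma 4.1.

Consider one step of (9). Write $\alpha=\alpha_k$ and $d=\theta_{k+1}-\theta_k$. Then

$$2\|Ld\|^2=\langle I_1'(\theta_{k+1})-I_1'(\theta_k),d\rangle\le K\|d\|^2. \tag{10}$$

For $\eta\in X_1$ the projection satisfies $\langle d+2\alpha L^*\rho(\theta_k),\,\theta_{k+1}-\eta\rangle\le0$. Equivalently,

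$$\|\theta_k-\eta\|^2-\|\theta_{k+1}-\eta\|^2\ge\|d\|^2+4\alpha\langle\rho(\theta_k),L(\theta_{k+1}-\eta)\rangle. \tag{11}$$

We use (11) twice. For $\eta=\theta_k$ it reads $2\langle\rho(\theta_k),Ld\rangle\le-\|d\|^2/\alpha$. With (8) and (10) this gives

$$I_1(\theta_k)-I_1(\theta_{k+1})\ge\Big(\frac1\alpha-\frac K2\Big)\|d\|^2\ge\varepsilon\|d\|^2. \tag{12}$$

Next let $\eta$ be any minimizer and put $a=L(\theta_{k+1}-\eta)$. Then $\rho(\theta_k)=\rho(\eta)+a-Ld$. Also $2\langle\rho(\eta),a\rangle\ge0$, since this is the derivative of $I_1$ at $\eta$ in the direction $\theta_{k+1}-\eta$. By (10), the right side of (11) is at least

$$\frac2K\|Ld\|^2+4\alpha\langle\rho(\eta)+a-Ld,\,a\rangle
=\frac2K\|Ld-\alpha Ka\|^2+2\alpha(2-\alpha K)\|a\|^2+4\alpha\langle\rho(\eta),a\rangle.$$

Since $2\varepsilon\alpha\le2-\alpha K\le2$, this is at least $2\varepsilon\alpha^2\big(\|a\|^2+2\langle\rho(\eta),a\rangle\big)$. By (8) the expression in parentheses equals $I_1(\theta_{k+1})-I_{1*}$. Hence

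$$\|\theta_k-\eta\|^2-\|\theta_{k+1}-\eta\|^2\ge2\varepsilon\varepsilon_0^2\big(I_1(\theta_{k+1})-I_{1*}\big)\ge0. \tag{13}$$

Sum (13) over the first $k$ steps. The values of $I_1$ do not increase, by (12), so

$$2\varepsilon\varepsilon_0^2\,k\,\big(I_1(\theta_k)-I_{1*}\big)\le\|\theta_0-\eta\|^2. \tag{14}$$

This proves 2), and lower semicontinuity makes every weak cluster point a minimizer. Let $\eta,\eta'$ be two such points. By (13), both $\|\theta_k-\eta\|^2$ and $\|\theta_k-\eta'\|^2$ converge. Subtracting, we see that $\langle\theta_k,\eta-\eta'\rangle$ converges. Its limit equals both $\langle\eta,\eta-\eta'\rangle$ and $\langle\eta',\eta-\eta'\rangle$, so $\eta=\eta'$. By weak compactness this proves 3), and (14) with $\eta=\theta_*$ is 5). ∎

**Remark 4.1.** The condition that $\beta$ be sufficiently large is a standing convention in [1]. Lemma 3.1 says how large it must be, and shows that $I_{1*}=0$ implies solvability for every $\beta$.

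The bounds on $u$ and $v$ cannot be removed, although Lemma 4.1 of [1] states the criterion without them. On $[0,1]$ take

$$A=0,\quad B=1,\quad f=u,\quad F=x,\quad \omega=\varphi=\sqrt t,\quad S_0=\{0\},\quad S_1=\{1\}.$$

There is no solution, because the derivative of $\sqrt t$ is not in $L_2$. Yet for $y_j=\min(jt,\sqrt t)$, $j\ge1$, the choice $u=v=\dot y_j$, $p=\sqrt t$ gives $I_1=\|\sqrt t-y_j\|^2\to0$.

**Remark 4.2.** Without convexity, [1, Theorems 4.3 and 6.3(1)] assert only descent and $\|\theta_{k+1}-\theta_k\|\to0$. Here the usual argument applies. Under the smoothness assumptions of [1], the functional $q\mapsto\int F_1(q(t),t)\,dt$ on $L_2$ has the Lipschitz gradient $F_{1q}(q(\cdot),\cdot)$. The map $\theta\mapsto q$ is bounded and linear, so $I_1'$ is Lipschitz. Then

$$I_1(\theta_{k+1})-I_1(\theta_k)\le\langle I_1'(\theta_k),d\rangle+\tfrac K2\|d\|^2\le-\varepsilon\|d\|^2,$$

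and summation gives $\sum\|\theta_{k+1}-\theta_k\|^2<\infty$. The decrease is strict exactly when the iterate moves.

## 5. CONSTRUCTING AN OPTIMAL SOLUTION

Following [1], adjoin a variable $\sigma$ with $\dot\sigma=F_0$, $\sigma(t_0)=0$ and $\sigma(t_1)=\gamma\in\Omega$, where $\Omega$ is a nonempty compact interval. Then $\gamma=J$. The pair $(\sigma,x)$ satisfies a problem of the form (2)–(5), with $A,B,f,S_0,S_1$ replaced by

$$\operatorname{diag}(0,A),\quad\operatorname{diag}(1,B),\quad(F_0,f),\quad\{0\}\times S_0,\quad\Omega\times S_1.$$

Its Gramian is $\operatorname{diag}(t_1-t_0,T)$, which is positive definite exactly when $T$ is.

Let $F_2$, $J_2$, $\overline X_2$ be the integrand, functional and constraint set of Section 3 for this problem. As in [1], we delete the constant coordinate $\sigma(t_0)=0$ and bound the two blocks of $v$ by $\beta$ separately.

**Theorem 5.1.** *Let $T$ be positive definite, let $F_2(\cdot,t)$ be convex for each $t$, and apply (9) to $J_2$ on $\overline X_2$. Write $J_{2*}$ for the infimum. Then:*

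*1) assertions 1)–3) and 5) of Theorem 4.1 and inequality (12) hold for $J_2$;*

*2) if $J_{2*}=0$, the weak limit gives an admissible control whose cost is its coordinate $\gamma\in\Omega$; conversely, if some admissible control has cost in $\Omega$, then $J_{2*}=0$ for all sufficiently large $\beta$;*

*3) suppose that (1)–(5) has an optimal control, of cost $J_{\min}$, and let $\Omega=[\gamma_0,\gamma_1]$ with $\gamma_0\le J_{\min}$. For all $\beta$ above a threshold independent of $\Omega$, we have $J_{2*}=0$ if and only if $\gamma_1\ge J_{\min}$. For such $\beta$ and $\gamma_1=J_{\min}$, the weak limit gives an optimal control.*

*Proof.* The two conventions do not affect the proofs in Sections 3 and 4. The linear map in Lemma 4.1 remains onto the remaining coordinates. The set $\overline X_2$ is bounded, closed and convex, and for large $\beta$ it contains the point constructed in Lemma 3.1. This gives 1) and 2).

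For 3), take $\beta$ at least as large as the $L_2$ norms of $u$, $f$ and $F_0$ along one optimal solution. If $\gamma_1\ge J_{\min}$, that solution gives a zero of $J_2$. Conversely, every zero gives an admissible control with $J_{\min}\le J\le\gamma_1$. ∎

Assertions 1) and 2) are Theorem 6.3 of [1] in the convex case, with two necessary corrections. First, the step sizes keep the lower bound in (9), since the condition $\alpha_k\ge0$ printed there allows a sequence that never moves. Second, [1, Theorem 6.3(5)] calls the limit optimal whenever $J_{2*}=0$. That claim is false.

**Example 5.1.** On $[0,1]$ take

$$A=0,\quad B=1,\quad f=F_0=u,\quad F=x,\quad\omega=-1,\quad\varphi=1,\quad S_0=\{0\},\quad S_1=[-1,1].$$

Both Gramians are identity matrices, and $F_1$, $F_2$ are convex quadratic forms. Started at zero, the iteration for $I_1$ stays at zero and gives $u=0$, of cost $0$. The interval prescribed in [1] is then $\Omega=[0,\beta]$. The iteration for $J_2$ started at zero also stays there, with $J_2=0$. But $u\equiv-1$ is admissible and has cost $-1$.

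Assertion 3) replaces the false claim. When an optimal control exists, it justifies locating $J_{\min}$ by bisection in $\gamma_1$, in the spirit of the end of [1, Section 6].

## 6. CONCLUSIONS

All five assertions of Theorem 4.2 of [1] have been proved under its hypotheses and for its full range of step sizes. The proof has three steps:

– the choice $v=f$ makes the end point correction vanish, which replaces the theory of Fredholm equations;

– a convex graph is the graph of an affine map, which replaces the adjoint system, the remainder estimates and the convexity lemma;

– inequality (11), used at the current iterate and at a minimizer, gives descent, the rate and weak convergence of the whole sequence.

Lemma 4.1 also determines the scope of the theorem. The squared norm of an affine map is convex, so the convexity hypothesis of [1] holds precisely when $f$ and $F$ are affine for each $t$.
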